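# The Worst Case of Symmetric Matrix Completion with ReLU Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of an $n\times n$ positive semidefinite (PSD) matrix of rank $r$ can be lost under ReLU sampling, which hides the negative entries. We make no genericity, incoherence or distributional assumption. First, the completions of rank at most $r$ form a set of dimension at most $2r^2(r-1)$, regardless of $n$, and this is optimal within a factor of four. Second, this set has at most $\exp(O(r^3\log^5 n))$ connected components, and a point in each can be computed exactly in that time, up to a factor polynomial in the input length. Both bounds can be replaced by $\exp(\mathrm{poly}(r))$, so the problem is fixed-parameter tractable in the rank. Third, the exponent three is optimal for the number of components and, under the Exponential Time Hypothesis, for the running time. The upper bounds extend to arbitrary sampling patterns through the Lovász number of the observation graph.

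## 1 Introduction

Low-rank PSD matrices occur as covariance, Gram and similarity matrices. Whether an entry of such a matrix is recorded often depends on its value. The simplest model of this dependence is ReLU sampling, in which exactly the nonnegative entries are seen.

Liu, Wang, Huang, Qu and Balzano [17] analyzed matrix completion (MC) in this model. They assume that each of the $2^r$ orthants contains $r$ linearly independent rows of the planted factor, and that the observations between consecutive orthants satisfy a spanning condition. They then prove that the completion is unique, and that the least-squares objective is locally strongly convex modulo rotations.

We ask what remains true when all such assumptions are dropped. The completion need not be unique. How large can the ambiguity be, and how hard is it to find a completion?

For a general sampling pattern, the ambiguity grows with $n$, and completion is NP-hard already in rank two [10]. The orthant partition of [17] suggests that ReLU sampling behaves differently. Rows in one orthant have all their inner products observed, so they move together as a rigid body. This bounds the dimension of the solution set by $2^r\binom r2$. It also leads to doubly exponential bounds on the number of isolated solutions and on the running time. We show that each of these three estimates is too large by a full exponential.

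### 1.1 Our Contributions

We prove that ReLU sampling hides $\Theta(r^3)$ real parameters in the worst case (Theorem 1). Outside a null set of planted factors, the exact maximum is $r^2(r-1)/2$.

We then show that every global minimizer of the least-squares objective can be rebuilt by linear algebra from $O(r^2\log^2n)$ of its rows and a short list of indices (Lemma 1). This bounds the number of components. It also gives an exact algorithm that finds completions and decides uniqueness (Theorem 2).

Finally, we construct instances with $2^{r^{3-o(1)}}$ isolated completions and prove a corresponding conditional lower bound on the running time (Theorem 3). Thus the logarithms of the worst-case count and time are both $r^{3+o(1)}$ on instances with $n\le\exp(r^{o(1)})$ rows, as soon as order $r^2$ rows are allowed.

### 1.2 Literature Review

**ReLU sampling.** The closest work is [17]. Saul [21] studied decompositions of a sparse matrix as the ReLU of a low-rank matrix. Gillis, Porcelli and Seraghiti [12] relate these to MC and analyze an iterative method. For a different nonlinearity, the entrywise absolute value, Gillis et al. [13] give a fixed-parameter algorithm for generic inputs. We know of no earlier worst-case bound for PSD ReLU sampling beyond the estimates above.

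**Rigidity.** Singer and Cucuringu [22] connected unique completion with rigidity. Rigidity of dense graphs is studied in [15], and numbers of realizations in [5, 9]. These results concern generic configurations. Our Theorem 1(b) uses the standard vertex-addition argument of that theory. The bounds for arbitrary configurations need a different argument, as Examples 2 and 3 explain.

**Exact algorithms.** Fomin, Golovach, Ramanujan and Saurabh [11] give fixed-parameter algorithms for Euclidean distance MC without genericity. They require either that there is no large hidden block or that a few fully observed principal submatrices cover all observed entries. ReLU patterns need not satisfy either condition. Our Lemma 4 is in the spirit of their compression step, but alone it gives only a doubly exponential algorithm.

**Techniques.** The polynomial in Proposition 1 comes from the linear programming method for spherical codes [8]. Lemma 2 is a quantitative form of the known theta bound on projective packings [18]. The proof of Theorem 4 is a geometric analogue of conditioning in correlation rounding [2]. Lemma 1 combines a fingerprint argument in the style of Kleitman and Winston [16] with random sampling in the style of Clarkson [6]. Reducing a factorization problem to a polynomial system in few variables is also the strategy of Moitra [19].

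**Notation.** We write $[n]=\{1,\dots,n\}$, $u_i$ for the $i$-th row of $U$ as a column vector, $e_i$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The orthogonal projector onto a subspace $L$ is $\Pi_L$. The dimension of a semialgebraic set is the largest dimension of a smooth submanifold contained in it. Implied constants are absolute.

## 2 Problem Formulation

**MC with ReLU sampling.** Let $U^\star\in\mathbb R^{n\times r}$ have rank $r\ge2$, and let $M^\star=U^\star U^{\star T}=(m_{ij})$. We are given $r$ and the entries indexed by
$$\Omega=\{(i,j):m_{ij}\ge0\}.\tag{1}$$
We regard $\Omega$ as a graph on $[n]$, ignoring its loops when we speak of cliques and independent sets. We put $N(i)=\{j:(i,j)\in\Omega\}$, which contains $i$.

**Optimization formulation.** The problem studied in [17] is
$$\min_{U\in\mathbb R^{n\times r}}F(U):=\frac14\sum_{(i,j)\in\Omega}(u_i^Tu_j-m_{ij})^2.\tag{2}$$
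Its set of global minimizers and the corresponding set of *completions* are
$$\mathcal Z=\{U:F(U)=0\},\qquad \mathcal C=\{UU^T:U\in\mathcal Z\}.$$
As in [17], no sign constraint is placed on the hidden entries. Our lower bounds remain valid if those entries are required to be negative.

**Example 1 (Semidefiniteness is needed).** If all $|t_i-t_j|>1$ for $i\ne j$, the symmetric matrix $(1-(t_i-t_j)^2)_{ij}$ has rank at most three, and its ReLU is the identity. So an $(n-1)$-parameter family of indefinite matrices shares one sample. Compare the rank-three representation of the identity in [21].

**Example 2 (The Hessian does not give the answer).** Let $r=2$, let the first $n-1$ rows of $U^\star$ equal $e_1$, and let the last be $e_2-e_1$. Moving any of the first $n-1$ rows in direction $e_2$ changes no observed entry to first order. Hence $\nabla^2F(U^\star)$ has nullity at least $n-1$, although $\dim\mathcal Z=2$.

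## 3 Main Results

Section 3.1 states the results for ReLU sampling. Section 3.2 gives the upper bounds for general patterns under one assumption on $\Omega$, and Section 3.3 shows that every ReLU pattern satisfies it. The proofs are in Appendix A.

### 3.1 ReLU Sampling

**Continuous ambiguity.**

**Theorem 1.** *Let $\Omega$ be given by (1).*

*(a) For every $U^\star$, we have $\dim\mathcal C\le\dim\mathcal Z\le 2r^2(r-1)$.*

*(b) For Lebesgue-almost every $U^\star$, we have $\dim\mathcal C\le r^2(r-1)/2$. If $n\ge r(r+1)$, equality holds on a nonempty open set of factors $U^\star$.*

As a consequence, for any fixed $M^\star$, the ReLU sample and $2r^2(r-1)+1$ independent Gaussian measurements $\langle G_t,M^\star\rangle$ determine $M^\star$ almost surely. To see this, put $D=2r^2(r-1)$. Consider the tuples $(Z,G_1,\dots,G_{D+1})$ with $Z\in\mathcal C\setminus\{M^\star\}$ and $\langle G_t,Z-M^\star\rangle=0$ for all $t$. They form a semialgebraic set of dimension at most $D+(D+1)(n^2-1)<(D+1)n^2$, so its projection to the measurements is a null set.

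**Discrete ambiguity and exact computation.** In algorithmic statements, the observed entries are rational and $\tau$ is the bit length of the input.

**Theorem 2.** *Let $\Omega$ be given by (1), and let $\lambda=\min\{\log_2n,\,r\}$. For every $U^\star$, the sets $\mathcal Z$ and $\mathcal C$ have at most*
$$\exp\big(O(r^3\lambda^4\log r)\big)$$
*connected components. In time $\exp(O(r^3\lambda^4\log r))\,\tau^{O(1)}$, a deterministic algorithm computes a real algebraic point in each component of $\mathcal Z$ and decides whether $\mathcal C=\{M^\star\}$.*

The exponent is at most $O(r^3\log^5n)$ and also at most $O(r^7\log r)$. When there are finitely many completions, the algorithm finds all of them.

**Lower bounds.** The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables [14].

**Theorem 3.**

*(a) For every large $r$, there is a PSD matrix of rank $r$ with $n=O(r^2)$ whose ReLU sample has finitely many completions, and at least $2^{r^{3-o(1)}}$ of them.*

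*(b) Consider an algorithm that, given $r$ and the ReLU sample of a PSD matrix of rank $r$, returns a matrix within entrywise distance $1/2$ of some completion. Unless $\mathrm P=\mathrm{NP}$, it does not run in polynomial time. Under ETH, it does not run in time $2^{r^{3-\varepsilon}}\tau^{O(1)}$ for any $\varepsilon>0$. Both claims hold already for $n=O(r^2)$.*

The instances in (b) have entries with polynomially many bits, so this is a statement about high relative accuracy.

### 3.2 General Deterministic Sampling

Now let $\Omega\subseteq[n]^2$ be any symmetric pattern containing the diagonal, with symmetric values $m_{ij}$. Define $F$, $\mathcal Z$ and $\mathcal C$ as before for factors $U\in\mathbb R^{n\times k}$ of any width $k$, and suppose that $\mathcal Z\neq\emptyset$.

**Assumption 1.** *The positive integer $\theta$ is such that every PSD matrix $W$ with nonnegative entries satisfies*
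$$\sum_{i,j\in[n]}W_{ij}\le\theta\sum_{(i,j)\in\Omega}W_{ij}.$$

The best real constant here is Schrijver's number $\vartheta'$ of the graph, which is at most its Lovász number [7]. The assumption passes to induced subgraphs, by padding $W$ with zeros. Taking $W$ to be the indicator of $I\times I$ shows that every independent set $I$ has at most $\theta$ elements.

**Theorem 4.** *Under Assumption 1, $\dim\mathcal Z\le\theta k(k-1)$.*

**Theorem 5.** *Under Assumption 1, with $\theta$ known to the algorithm, the conclusions of Theorem 2 hold with exponent $O(\theta k^2\lambda^4\log(2k))$, where $\lambda=\min\{\log_2(2nk),\,k+\theta\}$. Uniqueness here means $|\mathcal C|=1$.*

**Example 3 (Small independent sets do not suffice).** Alon and Szegedy [1] construct $n=d^{\Omega(\log d/\log\log d)}$ unit vectors $v_i\in\mathbb R^d$ such that any $d+1$ of them include an orthogonal pair. Observe the diagonal and the orthogonal pairs. Independent sets then have size at most $d$. Yet the rows $u_i=v_i\otimes(\cos\phi_i,\sin\phi_i)$ fit the data for all angles $\phi_i$. Thus $\dim\mathcal Z\ge n$ at width $k=2d$.

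**Main technical ingredient.** Theorem 5 rests on the following description of all solutions by a few of their rows. Set
$$\ell=\lceil\log_2(4n)\rceil,\qquad q=16\theta k\ell,\qquad h=\lfloor\log_2(nk)\rfloor+1.\tag{3}$$

**Lemma 1.** *Under Assumption 1, there is a deterministic decoder, using only linear algebra and the observed entries, with the following property. For every $U\in\mathcal Z$, the decoder outputs $U$ when given a suitable list of at most $(\ell+2)qh$ indices and at most $2qh$ rows of $U$.*

### 3.3 Verification of the Assumption

**Proposition 1.** *Let $x_1,\dots,x_n\in\mathbb R^r$ be unit vectors, and let $0\le\eta<1/r$. Suppose that $(i,j)\in\Omega$ whenever $x_i^Tx_j\ge\eta$. Then Assumption 1 holds with $\theta=\lceil 2r/(1-r\eta)\rceil$. In particular, every ReLU pattern satisfies it with $\theta=2r$.*

Theorems 1(a) and 2 are therefore the case $\theta=2r$, $k=r$ of Theorems 4 and 5.

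For matrices with unit diagonal, the same orders hold for threshold sampling with $\eta\le1/(2r)$. They fail for a fixed threshold $\eta\in(0,1)$. Indeed, $\mathbb R^r$ contains exponentially many unit vectors with pairwise inner products below $\eta$, and for these only the diagonal is observed.

## 4 Conclusions

However the rows of a PSD factor are arranged, ReLU sampling hides only $O(r^3)$ real parameters, and a completion can be found in time $\exp(\mathrm{poly}(r))\,\tau^{O(1)}$.

Two gaps remain. We do not know whether degenerate factors can exceed dimension $r^2(r-1)/2$. For unrestricted $n$, the logarithm of the largest number of components lies between $r^{3-o(1)}$ and $O(r^7\log r)$. Our results concern noiseless data, and the algorithm is a complexity bound rather than a practical method.

# Supplementary Material

Section A.1 verifies Assumption 1 and derives the inequality through which it is used. Section A.2 proves the dimension bounds, Sections A.3 and A.4 prove Lemma 1 and Theorem 5, and Section A.5 proves the lower bounds.

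## A Proofs of Main Results

### A.1 Proof of Proposition 1 and a Subspace Inequality

*Proof of Proposition 1.* The polynomial $f(t)=(t-\eta)(t+1)$ is at most $2$ on $[-1,1]$ and at most $0$ on $[-1,\eta]$. Moreover,
$$f(x_i^Tx_j)-\Big(\frac1r-\eta\Big)=\Big\langle x_ix_i^T-\frac Ir,\;x_jx_j^T-\frac Ir\Big\rangle+(1-\eta)\,x_i^Tx_j$$
is the $(i,j)$ entry of a PSD matrix. Hence, for every PSD matrix $W$ with nonnegative entries,
$$\Big(\frac1r-\eta\Big)\sum_{i,j}W_{ij}\le\sum_{i,j}f(x_i^Tx_j)W_{ij}\le2\sum_{(i,j)\in\Omega}W_{ij}.$$
For ReLU sampling, take $\eta=0$ and $x_i=u_i^\star/\|u_i^\star\|$. A zero row is fully observed and may be assigned any unit vector. ∎

**Lemma 2.** *Under Assumption 1, any subspaces $L_1,\dots,L_n\subseteq\mathbb R^k$ satisfy*
$$\Big(\sum_i\dim L_i\Big)^2\le\theta k\sum_{(i,j)\in\Omega}\operatorname{tr}(\Pi_{L_i}\Pi_{L_j}).$$

*Proof.* The matrix $W_{ij}=\operatorname{tr}(\Pi_{L_i}\Pi_{L_j})$ is PSD and nonnegative. The sum of its entries is $\|\sum_i\Pi_{L_i}\|_F^2\ge(\sum_i\dim L_i)^2/k$. Apply Assumption 1. ∎

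### A.2 Proofs of Theorems 4 and 1

*Proof of Theorem 4.* For $I\subseteq[n]$, let $\pi_I(U)=(u_i)_{i\in I}$. We prove the following claim by induction on $d$.

> If $\mathcal N\subseteq\mathcal Z$ is a smooth manifold on which the differential of every row map $\pi_i$ has rank at most $d$, then $\dim\mathcal N\le\theta kd$.

The diagonal is observed, so every row has fixed norm. The theorem is therefore the case $d=k-1$. The case $d=0$ is immediate.

Let $d\ge1$. Rank is lower semicontinuous, so after passing to a nonempty open subset of $\mathcal N$ we may assume that every $\pi_I$ has constant rank $\rho(I)$. The function $\rho$ is subadditive. Choose $I$ maximal under inclusion subject to
$$\rho(I)=\sum_{i\in I}\rho(i).\tag{4}$$

Fix $U\in\mathcal N$. By the constant rank theorem, after shrinking $\mathcal N$ around $U$, each $\pi_i(\mathcal N)$ lies in a submanifold $\mathcal N_i\subseteq\mathbb R^k$ of dimension $\rho(i)$. Let $T_i$ be its tangent space at $u_i$. By (4), the map $\pi_I:\mathcal N\to\prod_{i\in I}\mathcal N_i$ is a submersion, so its image is open.

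Take distinct $i,j\in I$ with $(i,j)\in\Omega$. Then $x^Ty=m_{ij}$ on a neighborhood of $(u_i,u_j)$ in $\mathcal N_i\times\mathcal N_j$. Differentiating once in $x$ and once in $y$ gives $T_i\perp T_j$. Apply Lemma 2 with $L_i=T_i$ for $i\in I$ and $L_i=0$ otherwise. Only diagonal terms remain on the right, so $\rho(I)^2\le\theta k\rho(I)$. Thus $\rho(I)\le\theta k$.

The fiber $\mathcal N'$ of $\pi_I$ through $U$ is a manifold of dimension $\dim\mathcal N-\rho(I)$. On it, $\pi_j$ has rank $\rho(I\cup\{j\})-\rho(I)$. This is zero for $j\in I$. For $j\notin I$, maximality of $I$ makes it at most $\rho(j)-1\le d-1$. By induction, $\dim\mathcal N'\le\theta k(d-1)$, and the claim follows. ∎

The same proof applies to prescribed distances, starting from $d=k$. It bounds the dimension of the configuration space of any bar-and-joint framework in $\mathbb R^k$ by $\theta k^2$.

*Proof of Theorem 1.* Part (a) follows from Theorem 4 and Proposition 1, since $\mathcal C$ is a polynomial image of $\mathcal Z$.

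For (b), fix one of the finitely many patterns $\Omega$ that can arise from (1). At most $r+1$ vectors in $\mathbb R^r$ have pairwise negative inner products, so independent sets have size at most $r+1$. Partition $[n]$ into sets $I_1,I_2,\dots$, each a maximal independent set among the indices not yet used. Every $i\in I_t$ has a neighbor in each of $I_1,\dots,I_{t-1}$.

Let $\varphi(U)=(UU^T)_\Omega$, and suppose that any $r$ rows of $U$ are linearly independent. A matrix with rows $d_i$ in the kernel of the differential of $\varphi$ satisfies $u_i^Td_i=0$, and $u_j^Td_i=-u_i^Td_j$ for $j\in N(i)$. Given the rows in earlier classes, a row in $I_t$ thus has at most $\max\{r-t,0\}$ free parameters. So the differential has rank at least
$$\varrho:=nr-(r+1)\binom r2$$
on a dense open set.

The PSD matrices of rank at most $r$ form a semialgebraic set of dimension $nr-\binom r2$. By the fiber dimension formula, the data vectors whose completion set has dimension greater than $r\binom r2$ form a semialgebraic set $\mathcal B$ with $\dim\mathcal B<\varrho$. Hence $\varphi^{-1}(\mathcal B)$ has empty interior. Being semialgebraic, it is a null set. Taking the union over $\Omega$ proves the inequality.

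For equality, split the rows into $r+1$ blocks $U_a^\star$, each of rank $r$. Place block $a$ in a small neighborhood of the $a$-th vertex of a regular simplex centered at the origin. These are open conditions, and $\Omega$ consists exactly of the diagonal blocks. The solutions have blocks $U_a^\star Q_a$ with arbitrary orthogonal matrices $Q_a$. Normalizing $Q_1=I$ identifies $\mathcal C$ with $O(r)^r$, which has dimension $r\binom r2$. Completions near $M^\star$ also have the same signs as $M^\star$. ∎

### A.3 Proof of Lemma 1

Identify $\mathbb R^k$ with $H=\{0\}\times\mathbb R^k\subset\mathbb R^{k+1}$. A *state* is a list of subspaces $A_1,\dots,A_n\subseteq\mathbb R^{k+1}$. For a state, put
$$L_i=A_i\cap H,\qquad\Phi=\sum_i\dim L_i.$$
The state is *valid for $U$* if $(1,u_i)\in A_i$ for all $i$. In that case $\dim A_i=\dim L_i+1$, and $A_i$ determines $u_i$ modulo $L_i$.

The decoder starts from $A_i=\mathbb R^{k+1}$ and performs $h$ rounds. In each round it receives a set $I\subseteq[n]$ with $|I|\le2q$, vectors $z_j\in\mathbb R^k$ for $j\in I$, and sets $J_1,\dots,J_\ell\subseteq[n]$ of size at most $q$. It then applies two operations, each simultaneously for all $i$.

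1. **Pin.** Replace $A_i$ by $A_i\cap\operatorname{span}\{(-m_{ij},z_j):j\in I\cap N(i)\}^\perp$.
2. **Prune.** Using the updated state, replace $A_i$ by
$$A_i'=\sum_{l=1}^{\ell}A_i(J_l),\qquad\text{where } A_i(J)=A_i\cap\Big(\sum_{j\in J\cap N(i)}L_j\Big)^\perp.$$

**Lemma 3.** *Let $U\in\mathcal Z$, and consider a state valid for $U$ with $\Phi=D$. The sets $I,J_1,\dots,J_\ell$ can be chosen so that, with $z_j=u_j$, the next state is valid for $U$ and has $\Phi\le D/2$.*

*Proof.* If $D=0$, take empty sets. Assume $D\ge1$.

*Choice of $I$.* For the current state, put
$$O_j=\{i\in N(j):u_j\not\perp L_i\}.$$
Pinning row $j$ preserves validity, since $u_i^Tu_j=m_{ij}$ for $i\in N(j)$. It replaces $L_i$ by $L_i\cap u_j^\perp$ for these $i$, and so lowers $\Phi$ by $|O_j|$. While some row has $|O_j|>D/(2q)$, add it to $I$ and pin it. This happens at most $2q$ times. Afterwards,
$$|O_i|\le\frac{D}{2q}\quad\text{for every }i.\tag{5}$$
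From now on, $A_i$, $L_i$ and $O_i$ refer to the state after pinning.

*Choice of $J_1,\dots,J_\ell$.* Let $R=\{j:L_j\ne0\}$. Then $|R|\le D$ and $\sum_{i\in R}\dim A_i\le2D$. A *draw* returns each $j\in R$ with probability $1/D$, and returns nothing with the remaining probability. Let $J$ collect the results of $q$ independent draws, and let $J_1,\dots,J_\ell$ be independent copies of $J$.

By (5), $J$ meets $O_i$ with probability at most $1/2$. If it misses $O_i$, then $(1,u_i)\in A_i(J)$. So pruning preserves validity with probability at least $1-n2^{-\ell}\ge3/4$.

For a subspace $B\subseteq\mathbb R^{k+1}$, define
$$g_i(B)=\sum_{j\in N(i)}\dim(\Pi_{L_j}B).$$
This function is increasing and subadditive in $B$. Expose the draws of $J$ one at a time, and let $A_i=B_0\supseteq\dots\supseteq B_q=A_i(J)$ be the resulting subspaces. Drawing $j\in N(i)$ lowers $\dim B_t$ by $\dim(\Pi_{L_j}B_t)$. The conditional expected decrease at that step is therefore $g_i(B_t)/D$. Summing over the steps and using monotonicity gives
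$$\frac qD\,\mathbb E\,g_i(A_i(J))\le\dim A_i.$$
By subadditivity, $\mathbb E\sum_{i\in R}g_i(A_i')\le2\ell D^2/q$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{i\in R}g_i(A_i')\le\frac{4\ell D^2}{q}.\tag{6}$$
Fix an outcome for which the new state is valid and (6) holds.

*The new potential.* Let $L_i'=A_i'\cap H\subseteq L_i$. It vanishes for $i\notin R$, and
$$\operatorname{tr}(\Pi_{L_i'}\Pi_{L_j'})\le\operatorname{tr}(\Pi_{A_i'}\Pi_{L_j})=\|\Pi_{L_j}\Pi_{A_i'}\|_F^2\le\dim(\Pi_{L_j}A_i').$$
Lemma 2, (6) and (3) now give
$$\Big(\sum_i\dim L_i'\Big)^2\le\theta k\cdot\frac{4\ell D^2}{q}=\frac{D^2}4.\qquad\blacksquare$$

*Proof of Lemma 1.* The initial state is valid and has $\Phi=nk$. After $h$ applications of Lemma 3 we have $\Phi<1$, so $\Phi=0$. Each $A_i$ is then the line spanned by $(1,u_i)$, and the decoder reads off $u_i$. ∎

### A.4 Proof of Theorem 5

We first remove the dependence on very large $n$.

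**Lemma 4.** *There are a set $\mathcal K\subseteq[n]$ with $|\mathcal K|\le2^{k+\theta}$ and a matrix $T$ such that $U=TU_{\mathcal K}$ for every $U\in\mathcal Z$, where $U_{\mathcal K}$ consists of the rows indexed by $\mathcal K$. For rational data, $\mathcal K$ and a rational $T$ can be computed in polynomial time.*

*Proof.* Start with $\mathcal K=[n]$. Independent sets have at most $\theta$ elements. So, while $|\mathcal K|>2^{k+\theta}$, the usual greedy proof of Ramsey's theorem finds a clique of size $k+1$ in $\mathcal K$. Its Gram matrix is observed and singular. A nonzero kernel vector $c$ satisfies $\|\sum_jc_ju_j\|^2=0$ for every $U\in\mathcal Z$. Record this relation and delete from $\mathcal K$ an index with $c_j\ne0$. The recorded relations form a triangular linear system for the deleted rows, and solving it gives $T$. ∎

We use the following standard result [3, Chapters 7 and 13].

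**Fact.** *For $W$ real polynomials of degree at most $\delta\ge2$ in $s$ variables, the realizations of all their sign conditions have $(W\delta)^{O(s)}$ connected components in total. If the coefficients are integers of at most $\beta$ bits, one can compute a real algebraic point in each component, together with the signs there, in time $(W\delta)^{O(s)}\beta^{O(1)}$.*

*Proof of Theorem 5.* Let $N=|\mathcal K|$. We apply the decoder to the instance induced on $\mathcal K$, with $N$ in place of $n$ in (3). Then $\ell,h=O(\lambda)$ and $q=O(\theta k\lambda)$.

**Step 1: Few variables.** A *schedule* is a choice of the sets $I,J_1,\dots,J_\ell$ for all rounds. There are at most
$$(N+1)^{(\ell+2)qh}=\exp\big(O(\theta k\lambda^4)\big)$$
schedules. Fix one, and collect the supplied vectors into a variable $z\in\mathbb R^s$, where $s=2qhk=O(\theta k^2\lambda^2)$. Pinning and pruning are defined for every $z$.

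**Step 2: Polynomial formulas.** Represent each subspace as the range of a PSD matrix $S$ of size $k+1$. The span of a vector $v$ is represented by $vv^T$, and a sum of subspaces by the sum of the matrices.

Let $c_t(S)$ be the sum of the principal $t\times t$ minors of $S$, with $c_0=1$. The rank $\rho$ of $S$ is the largest $t$ with $c_t(S)\ne0$. If $\mu_1,\dots,\mu_\rho$ are the positive eigenvalues of $S$, then
$$\sum_{t=0}^\rho(-1)^tc_{\rho-t}(S)S^t=\prod_{a=1}^{\rho}(\mu_aI-S)=c_\rho(S)\,\Pi_{\ker S}.\tag{7}$$
So, once $\rho$ is known, the orthogonal complement is represented by a polynomial of degree at most $k+1$ in the entries of $S$.

Since $A\cap B^\perp=(A^\perp+B)^\perp$, one round consists of sums and five layers of complements:

1. the spaces $A_i^\perp$;
2. the pinned spaces;
3. their complements;
4. the spaces $L_i$;
5. the spaces $A_i(J_l)$.

Each layer has at most $N\ell$ complements. Once the ranks in all layers are fixed, every matrix is a polynomial in $z$ of degree at most $\delta=2(k+1)^{5h}$.

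**Step 3: Enumerating the ranks.** We build a tree of depth $5h$. A node specifies the ranks in the layers processed so far. Through (7), it determines the polynomial matrices $S(z)$ entering the next layer. Its children correspond to the sign vectors realized on $\mathbb R^s$ by the at most $W=N\ell(k+1)$ polynomials $c_t(S(z))$. A child assigns to $S$ the largest $t$ whose sign is nonzero.

The run of the decoder on any $z$ follows a path in this tree. By the Fact, the number of leaves is at most
$$(W\delta)^{O(sh)}=\exp\big(O(\theta k^2\lambda^4\log(2k))\big).\tag{8}$$

**Step 4: Covering $\mathcal Z$.** At a leaf, write the first column of the final matrix for $A_i$ as $(w_i(z),v_i(z))\in\mathbb R\times\mathbb R^k$. Let $w=\prod_{i\in\mathcal K}w_i$, and let $V(z)$ have rows $v_i(z)/w_i(z)$. Define
$$\mathcal Y=\{z\in\mathbb R^s:\ w(z)\ne0,\ \ w(z)^4F(TV(z))=0\}.$$
Both conditions are polynomial, of degree at most $4N\delta$. So $\mathcal Y$ has $(N\delta)^{O(s)}$ components. The map $z\mapsto TV(z)$ is continuous and sends $\mathcal Y$ into $\mathcal Z$.

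Conversely, let $U\in\mathcal Z$. Lemma 1, applied to $U_{\mathcal K}$, gives a schedule and a value $z$ for which the final matrices are positive multiples of $(1,u_i)(1,u_i)^T$. At the corresponding leaf, $V(z)=U_{\mathcal K}$ and $TV(z)=U$.

Thus the images of the sets $\mathcal Y$, over all schedules and leaves, cover $\mathcal Z$. The number of components of $\mathcal Z$ is therefore bounded by an expression of the form (8). The same holds for its continuous image $\mathcal C$.

**Step 5: The algorithm.** Clear denominators in the vectors $(-m_{ij},z_j)$, which does not change their spans. Each layer multiplies coefficient lengths by at most $k+1$, up to additive terms polynomial in $k$ and $\log N$. All polynomials above therefore have $(N\delta)^{O(s)}$ monomials and coefficients of $(N\delta\tau)^{O(1)}$ bits.

By the Fact, we can build all the trees and sample every component of every $\mathcal Y$ within the claimed time. The images of these points meet every component of $\mathcal Z$.

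To decide uniqueness, consider each pair of leaves. Test whether some $z\in\mathcal Y$ and $z'\in\mathcal Y'$ give factors with different Gram matrices. After clearing denominators, this is a sign condition on five polynomials of degree $O(N\delta)$ in $2s$ variables, and the Fact applies again. ∎

### A.5 Proof of Theorem 3

We first show that ReLU samples can encode a class of bilinear systems. We then place $r^{3-o(1)}$ binary choices in such a system.

A *layered system of size $d\ge2$* has unknown vectors $y_i\in\mathbb R^d$. Its indices are split into groups $G_0$ and $G_a,G_a'$ for $a\in[d]$, each with at most $d$ elements. Each equation prescribes a rational value for a different quantity of one of two kinds:

- a coordinate of some $y_i$;
- an inner product $y_i^Ty_j$, where either exactly one of $i,j$ lies in $G_0$, or $i\in G_a$ and $j\in G_a'$ for some $a$.

**Lemma 5.** *Suppose we are given a layered system of size $d$, an integer $B$ such that $\|y_i\|\le B$ in every solution, and $r\ge13d+3$. In time polynomial in $r$ and the input length, one can construct a partial matrix with $O(d^2+r)$ rows such that the following hold.*

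*(i) Its PSD completions of rank at most $r$ map finite-to-one onto the solutions of the system. Each coordinate of the solution is an entry of the completion minus a known constant.*

*(ii) Every such completion has rank exactly $r$, and its ReLU sample is the given partial matrix.*

*Proof.* **Step 1: Making each group a clique.** Assign levels $1,2,3$ to the groups $G_0,G_a,G_a'$, respectively. Extend each $y_i$ to $\tilde y_i\in\mathbb R^{4d}$ by three new blocks of $d$ coordinates. For the $l$-th member of a group of level $c$, leave the first $l$ coordinates of the $c$-th new block free, and set all other new coordinates to zero. This does not affect inner products between different levels.

Put $K=dB^2+1$, and require the Gram matrix of each group to be $KI$. Let $Y$ have the original vectors of a group as its rows. The free coordinates of the group form a square lower triangular matrix $S$ with $SS^T=KI-YY^T\succ0$. Such an $S$ exists and is unique up to column signs. So each solution has a finite, nonzero number of extensions.

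Add a group $E$ of level $0$, consisting of the $4d$ standard basis vectors, and prescribe its Gram matrix to be $I$. Every coordinate equation becomes an inner product with a member of $E$. Let $\Omega_0$ be the resulting pattern of prescribed inner products.

Call two distinct groups *linked* if one of them is $E$ or $G_0$, or if they are $G_a$ and $G_a'$. Every group is a clique of $\Omega_0$, and all other pairs in $\Omega_0$ join linked groups. Each group is linked to exactly one group of each lower level.

**Step 2: Realizing $\Omega_0$ by signs.** Let $\chi_{ij}=1$ for $(i,j)\in\Omega_0$ and $\chi_{ij}=-1$ otherwise. Index the standard basis of $\mathbb R^{7d}$ by a level and a position within a group, and let $f_i$ be the basis vector for index $i$. With $\epsilon=1/(14d)$, put
$$g_i=f_i+\epsilon\sum_j\chi_{ij}f_j,$$
where $j$ ranges over the lower-level groups linked to the group of $i$. Then $\|g_i\|^2\le2$. For $i,j$ in linked groups,
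$$|g_i^Tg_j-\epsilon\chi_{ij}|\le7d\epsilon^2=\epsilon/2.$$

Next we assign a vector $\sigma\in\mathbb R^{2d+2}$ to each group. With $\zeta_a=e_a-\mathbf 1/d\in\mathbb R^d$, set
$$\sigma(G_a)=(\zeta_a,\,e_a,\,0,0),\qquad\sigma(G_a')=(\zeta_a,\,-(1-1/d)e_a,\,0,0).$$
Assign the last two standard basis vectors to $E$ and $G_0$. Linked groups receive orthogonal vectors, distinct unlinked groups have inner product $-1/d$, and every squared norm is at least $1/2$.

For $i$ in group $G$, put $s_i=K_1(2d\,\sigma(G),\,g_i)\in\mathbb R^{9d+2}$, padded with zeros to length $r-4d-1$. In each of the three cases (same, linked or unlinked groups), $\chi_{ij}s_i^Ts_j\ge K_1^2\epsilon/2$. Choose an integer $K_1$ that makes this larger than $K+1$.

**Step 3: The instance.** Take the rows $u_i=(s_i,1,\tilde y_i)\in\mathbb R^r$. Add *anchor* rows $(0,K_2,0)$ and $(e_l,K_2,0)$ for $l\in[r-4d-1]$, where $K_2>\max_i\|s_i\|_\infty$ is an integer. Prescribe the inner products on $\Omega_0$ and on all pairs involving an anchor. These values can be computed without knowing a solution.

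Every extended solution gives a completion. Conversely, take any factor of width $r$ that fits the data. After an orthogonal transformation, its anchors are the ones above. They span the first $r-4d$ coordinates, so every other row has the form $(s_i,1,\tilde y_i)$. After an orthogonal transformation of the last $4d$ coordinates, the vectors $\tilde y_i$ for $i\in E$ are the standard basis. The remaining $\tilde y_i$ then solve the extended system, and their coordinates are the numbers $u_i^Tu_j-s_i^Ts_j-1$ for $j\in E$. This proves (i).

The anchors and the rows in $E$ span $\mathbb R^r$, and every inner product with an anchor is positive. For the other pairs, $|1+\tilde y_i^T\tilde y_j|\le K+1$, so $u_i^Tu_j$ has sign $\chi_{ij}$. This proves (ii). ∎

*Proof of Theorem 3.* **Step 1: Many signs in one matrix product.** Ruzsa and Szemerédi [20], using Behrend's construction [4], proved the following. For every large $p$, there is a tripartite graph on $p$ vertices with $p^2e^{-O(\sqrt{\log p})}$ edges in which every edge lies in exactly one triangle. Orient its edges cyclically between the three parts.

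Let $X,X'\in\mathbb R^{p\times p}$ be supported on the arcs. If $u\to v\to w\to u$ is a triangle, then
$$[(I+X)(I-X')]_{uv}=X_{uv}-X'_{uv},\qquad[(I+X)(I-X')]_{vu}=-X_{vw}X'_{wu}.$$
For every arc $u\to v$, require that
$$[(I+X)(I-X')]_{uv}=0,\qquad[(I+X)(I-X')]_{vu}=-1.\tag{9}$$
These equations say that $X'=X$ and that any two of the three entries on a triangle have product $1$. So the three entries are all $1$ or all $-1$, independently for each triangle.

Take $p$ copies $(X_a,X_a')$, $a\in[p]$. Together they encode an arbitrary vector $x\in\{\pm1\}^m$, where $m=p^{3-o(1)}$.

**Step 2: One linear equation.** Let $c\in\mathbb Z^m$ and $b\in\mathbb Z$. Let $C_a\in\mathbb Z^{p\times p}$ carry the weight of each triangle of copy $a$ on one of its arcs, and be zero elsewhere. Then $c^Tx=\sum_a\langle C_a,X_a\rangle$.

Put $d=3p+1$. For $a,u\in[p]$, introduce the following vectors in $\mathbb R^p\times\mathbb R\times\mathbb R^p\times\mathbb R^p$. The unknowns are the arc entries of $X_a$ and $X_a'$, the numbers $t_{a,u}$, and the vectors $\xi_u,\nu\in\mathbb R^p$. All other coordinates are prescribed.

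| Vector | Coordinates | Group |
|---|---|---|
| $\alpha_{a,u}$ | $(\text{row }u\text{ of }I+X_a,\ t_{a,u},\ e_a,\ 0)$ | $G_a$ |
| $\beta_{a,u}$ | $(\text{column }u\text{ of }I-X_a',\ 0,\ 0,\ 0)$ | $G_a'$ |
| $\gamma_{a,u}$ | $(\text{row }u\text{ of }C_a,\ -1,\ 0,\ 0)$ | $G_a'$ |
| $\phi_u$ | $(0,\ -1,\ \xi_u,\ -e_u)$ | $G_0$ |
| $\psi$ | $(0,\ 0,\ \mathbf 1,\ \nu)$ | $G_{p+1}$ |
| $\omega$ | $(0,\ 0,\ 0,\ \mathbf 1)$ | $G_0$ |

Impose (9) through the products $\alpha_{a,u}^T\beta_{a,v}$, and add the equations
$$\alpha_{a,u}^T\gamma_{a,u}=0,\qquad\alpha_{a,u}^T\phi_u=0,\qquad\psi^T\phi_u=0,\qquad\psi^T\omega=b.$$
In order, they state that
$$t_{a,u}=\sum_v(C_a)_{uv}(X_a)_{uv},\qquad(\xi_u)_a=t_{a,u},\qquad\nu_u=\sum_a(\xi_u)_a,\qquad\sum_u\nu_u=b.$$
This is a layered system of size $d$. Its solutions correspond bijectively to the vectors $x\in\{\pm1\}^m$ with $c^Tx=b$, and we may take $B=d(1+\|c\|_1)$.

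**Step 3: Part (a).** Given $r$, take the largest $p$ with $13(3p+1)+3\le r$, and set $c=0$, $b=0$. Lemma 5 gives a ReLU sample with $O(r^2)$ rows and finitely many completions. Their number is at least $2^m=2^{r^{3-o(1)}}$.

**Step 4: Part (b).** Deciding whether $c^Tx=b$ has a solution in $\{\pm1\}^{m_0}$ is equivalent to Subset Sum, which is NP-hard. Under ETH, it cannot be done in time $2^{o(m_0)}$ times a polynomial in the input length. This follows from the sparsification lemma [14] and the textbook reduction from 3-SAT, which uses a number of items linear in the number of variables and clauses.

Given such an instance, choose $p=m_0^{1/3+o(1)}$ with $m\ge m_0$, and pad $c$ with zeros. Apply Lemma 5 with $r=13d+3=m_0^{1/3+o(1)}$. Run the supposed algorithm on the resulting partial matrix, stopping it at its time bound.

If the equation is solvable, the input is a valid ReLU sample by Lemma 5(ii). By Lemma 5(i), the output then gives every sign of some solution to within $1/2$. We round, and accept only if the resulting vector satisfies $c^Tx=b$. This decides the instance correctly in both cases.

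A polynomial-time algorithm would thus give $\mathrm P=\mathrm{NP}$. Since $r^{3-\varepsilon}=o(m_0)$, an algorithm with running time $2^{r^{3-\varepsilon}}\tau^{O(1)}$ would contradict ETH. ∎
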